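# Joint Convergence of Class-Aware Sample Weighting for Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** CMW-Net trains a classifier together with a function that maps the loss and class family of a sample to its weight. Its convergence theorems bound a squared training gradient and a squared look-ahead meta-gradient by $O(T^{-1/2})$. The two bounds may hold at different iterates, and the second holds at every point because it contains the learning rate as a factor. We prove a stronger guarantee at a faster rate, for smooth nonconvex losses. Let $\zeta$ be the gradient bias left by the best weighting rule. A single-loop algorithm finds one classifier and one rule for which the weighted training gradient is at most $\epsilon$ and the full classifier gradient of the meta loss is at most $\zeta+\epsilon$. With $K$ class families it uses $O(\epsilon^{-3}+K\epsilon^{-2})$ gradient evaluations, which is the rate $O(T^{-2/3})$. An unknown $\zeta$ costs only logarithmic factors. The algorithm trains the output layer of a weight net and competes with all Lipschitz class-aware rules. For a class with $P$ parameters, a second algorithm needs only $O(P\log(1/\epsilon))$ weight updates and $\tilde O(P\epsilon^{-2})$ meta samples. We show that the term $\zeta$, the term $K\epsilon^{-2}$ and the meta-sample exponent cannot be improved.

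## 1 Introduction

Training sets often have skewed class frequencies or wrong labels. Sample re-weighting compensates by changing how much each example contributes to the gradient. MW-Net [2] learns a map from loss to weight with the help of unbiased meta data. CMW-Net, due to Shu, Yuan, Meng and Xu [1], learns one such map for each of $K$ families of classes. We study what this kind of training can guarantee when the classifier loss is nonconvex.

### 1.1 Deficiencies of the Existing Guarantee

Let $f(w)$ be the meta loss and $g(w,\Theta)$ the weighted training gradient. CMW-Net updates the weighting parameter $\Theta$ through a look-ahead point $\hat w=w-\alpha g(w,\Theta)$, computed on a mini-batch. For step sizes of order $T^{-1/2}$, Theorems 1 and 2 of [1] state that

$$\min_{t\le T}\mathbb E\|\nabla_\Theta f(\hat w_t)\|^2=O(T^{-1/2}),\qquad \min_{t\le T}\mathbb E\|g(w_t,\Theta_t)\|^2=O(T^{-1/2}).\tag{1}$$

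By the chain rule, $\|\nabla_\Theta f(\hat w)\|=O(\alpha\|\nabla f(\hat w)\|)$. Gradients are assumed bounded, so the first quantity is $O(1/T)$ even if the weight net is never trained. Also, (1) does not say that the two minima occur at the same iterate.

### 1.2 What the Meta-Gradient Reveals

Suppose some unknown rule $U$ satisfies $\|g(w,U)-\nabla f(w)\|\le\zeta$ for all $w$. At any pair with $g(w,\Theta)=0$,

$$\langle\nabla f(w),\,g(w,U)-g(w,\Theta)\rangle\ \ge\ \|\nabla f(w)\|\,\big(\|\nabla f(w)\|-\zeta\big).\tag{2}$$

When the weights are linear in $\Theta$, the left side is the inner product of $U-\Theta$ with the look-ahead update direction. That direction therefore points toward $U$ whenever $\|\nabla f(w)\|>\zeta$. This holds at every stationary classifier, with no condition on Hessians. Our algorithms turn (2) into finite-time bounds.

### 1.3 Contributions

1) We give a joint guarantee, free of the factor $\alpha$, for the three CMW-Net updates applied to an output layer (Theorem 1).

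2) Our main result, Theorem 2, modifies the updates and obtains
$$\mathbb E\big[\|g(w,\Theta)\|^2+(\|\nabla f(w)\|-\zeta)_+^2\big]=O(T^{-2/3}).$$
This improves both rates stated in (1). On finite datasets the rate is $O(1/T)$.

3) We show that logarithmically many weight updates suffice (Theorem 3).

4) We prove lower bounds (Theorem 4). In particular, if the factor $\alpha$ is removed from (1) and no bias term is allowed, no deterministic algorithm has a polynomial rate whose exponent is independent of $K$.

Section 2 reviews related work. Section 3 gives the algorithms and theorems, and Section 4 bounds $\zeta$ for class imbalance and label noise. Proofs are in the appendices.

## 2 Related Work

**Meta-Learned Sample Weights.** Bounds of order $T^{-1/2}$ are stated in [1]–[3] and, for domain weights, in [4]. The closest result on $\nabla f$ that we know is for MeritFed [5]. It attains $O(T^{-1/2})$ when some sources have exactly the target distribution and a look-ahead subproblem is solved accurately at each step. It does not address stationarity of the weighted training loss. Failures of warm-started and one-step methods are studied in [6], [7]. The positive results of [7] assume strongly convex losses, and its failure example uses multiplicative updates from a distant starting point.

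**General Bilevel Methods.** With a strongly convex inner problem, a small hypergradient can be found with $\tilde O(\epsilon^{-3})$ samples [8], or with $\tilde O(N+\sqrt N\epsilon^{-2})$ evaluations on $N$ examples [9]. For nonconvex inner problems, the bounds for unrolling in [10] can be exponential. We obtain the exponents of the strongly convex case with no curvature assumption. Our criterion is different from hypergradient stationarity, since the hypergradient need not exist here.

**Multi-Objective Optimization.** MGDA [11] and its stochastic versions [12], [13] find some weighting of finitely many losses whose gradient is small. MoCo+ [13] does so at rate $O(T^{-2/3})$. These results do not bound the gradient of a separate target loss.

**Techniques Used.** We take the telescoping of a fixed comparator's loss from multi-objective analyses such as [12]. Combining descent with a regret bound also underlies [17]. The gradient estimators are STORM [14] and PAGE [15]. The integrated loss $\Psi$ below comes from self-paced learning [16]. Theorem 3 uses the classical center-of-gravity method.

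## 3 Class-Aware Weighting with a Joint Guarantee

### 3.1 Problem Setting

A training example $\xi$ has loss $\ell_\xi(w)$ and belongs to a family $k(\xi)\in\{1,\dots,K\}$. The family frequencies $p_k>0$ are known. A meta example $\xi'$ has loss $f_{\xi'}(w)$, and $f=\mathbb Ef_{\xi'}$. Samples are drawn independently, from populations or from finite datasets.

**Assumption 1.** Every $\ell_\xi$ and $f_{\xi'}$ is nonnegative and has an $L$-Lipschitz gradient of norm at most $\rho$.

These are the smoothness conditions on the loss used in [1].

### 3.2 The Weighting Model

Fix a hidden layer $\phi$ with $\|\phi(l)\|\le1$ for all $l\ge0$. For $\Theta=(\theta_1,\dots,\theta_K)$, an example of family $k$ with loss $l$ receives weight

$$V_k(l;\Theta)=\langle\theta_k,\phi(l)\rangle .$$

We use the inner product $\langle\Theta,\Theta'\rangle=\sum_kp_k\langle\theta_k,\theta_k'\rangle$ on parameters. The parameter lies in a compact convex set $\mathcal C$ of diameter $D$, with projection $\Pi$. For $\Theta\in\mathcal C$, each $V_k$ is required to be $\Lambda$-Lipschitz with values in $[\underline v,\bar v]$, where $\underline v\ge0$ and $\bar v\ge1$.

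Taking $\underline v>0$ rules out making the training gradient small by switching off the weights. Dividing by $\bar v$ gives weights in $[0,1]$ and only rescales the learning rate.

Define

$$g_\xi(w,\Theta)=V_{k(\xi)}(\ell_\xi(w);\Theta)\,\nabla\ell_\xi(w),\qquad g=\mathbb Eg_\xi .$$

As in the updates and proofs of [1], the weight is not differentiated with respect to $w$. Thus $g=\nabla_w\Psi$, where

$$\Psi(w,\Theta)=\mathbb E\int_0^{\ell_\xi(w)}V_{k(\xi)}(l;\Theta)\,dl .$$

The *residual bias* of the class is

$$\zeta=\min_{U\in\mathcal C}\ \sup_w\ \operatorname{bias}_U(w),\qquad \operatorname{bias}_U(w)=\|g(w,U)-\nabla f(w)\| .$$

We do not assume that $\zeta$ is small. For a starting point $w_1$, put

$$G=\bar v\rho,\qquad \bar L=\bar vL+\Lambda\rho^2,\qquad \Delta=\bar v\,\mathbb E\ell_\xi(w_1),\qquad A=\bar L\Delta+\rho^2D^2+G^2 .$$

Always $\zeta\le2G$. The next statement shows that one fixed hidden layer can compete with every Lipschitz rule.

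**Proposition 1.** Suppose $\ell_\xi\le B$. For each $J\ge1$ there are ReLU features $\phi$ and a polytope $\mathcal C$ as above such that $D^2\le2\bar v^2+8\Lambda^2B^2$ and

$$\zeta\le\inf_U\sup_w\big\|\mathbb E[U_{k(\xi)}(\ell_\xi(w))\nabla\ell_\xi(w)]-\nabla f(w)\big\|+\rho\Lambda B/J .$$

The infimum is over all $K$-tuples of $\Lambda$-Lipschitz functions $[0,B]\to[\underline v,\bar v]$.

The competitors include every CMW-Net with this range and Lipschitz constant, of any width or depth. Since the bound on $D$ does not depend on $J$, increasing $J$ costs no gradient evaluations in Theorems 1 and 2.

### 3.3 Learning Algorithms

For a vector $y$, let $a_\xi(w,y)$ be the parameter vector whose block $k=k(\xi)$ is

$$p_k^{-1}\langle y,\nabla\ell_\xi(w)\rangle\,\phi(\ell_\xi(w)),$$

and whose other blocks vanish. Then

$$\langle a_\xi(w,y),\Theta\rangle=\langle y,g_\xi(w,\Theta)\rangle .\tag{3}$$

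A subscript $S$ denotes an average over a batch $S$. For our model and inner product, the three updates of [1], with a projection added, are

$$\begin{aligned}\hat w_t&=w_t-\alpha g_{\xi_t}(w_t,\Theta_t),\\ \Theta_{t+1}&=\Pi\big(\Theta_t+\alpha\beta\,a_{\xi_t}(w_t,\nabla f_{\xi'_t}(\hat w_t))\big),\\ w_{t+1}&=w_t-\alpha g_{\xi_t}(w_t,\Theta_{t+1}).\end{aligned}\tag{4}$$

Algorithm 1 keeps running estimates $u_t$ of $g$ and $h_t$ of $\nabla f$. It also changes the direction that drives the weights, by shrinking $h_t$ and subtracting $u_t$. Shrinking removes the part of the meta-gradient that may be due to residual bias. Subtracting $u_t$ lets the unknown best rule's training loss serve as a potential.

**Algorithm 1 (Thresholded meta-weighting).** The inputs are $w_1$, $\Theta_1\in\mathcal C$, a threshold $\tau\in[0,\infty]$, a batch size $b$ and a horizon $T$. Set

$$\kappa=1+\frac Kb,\quad \mu=\min\Big\{1,\frac{b^{1/3}}{T^{2/3}}\Big\},\quad \alpha=\frac{\min\{1,\sqrt{\mu b}\}}{40\bar L},\quad \eta=\frac{\min\{1/\kappa,\sqrt{\mu b/\kappa}\}}{40\rho^2}.$$

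Let $u_1$ and $h_1$ be averages of $bT$ samples of $g_\xi(w_1,\Theta_1)$ and $\nabla f_{\xi'}(w_1)$. For $t=1,\dots,T$:

1. Draw training batches $S,S'$ and a meta batch $S''$, independently and each of size $b$.
2. Set $s_t=(1-\tau/\|h_t\|)_+h_t$, with $s_t=0$ if $h_t=0$.
3. Set $\Theta_{t+1}=\Pi(\Theta_t+\eta\,a_S(w_t,s_t-u_t))$ and $w_{t+1}=w_t-\alpha u_t$.
4. Update the estimates:
$$\begin{aligned}u_{t+1}&=g_{S'}(w_{t+1},\Theta_{t+1})+(1-\mu)\big(u_t-g_{S'}(w_t,\Theta_t)\big),\\ h_{t+1}&=\nabla f_{S''}(w_{t+1})+(1-\mu)\big(h_t-\nabla f_{S''}(w_t)\big).\end{aligned}$$

The algorithm uses at most $7bT$ sample gradients and no second derivatives. Meta data affect the classifier only through the weights.

### 3.4 Convergence of the Learning Algorithms

Let $(\bar w,\bar\Theta)=(w_t,\Theta_t)$ for an independent uniform index $t\in\{1,\dots,T\}$.

**Theorem 1.** Suppose Assumption 1 holds and $\ell_\xi\le B$. For $\alpha,\beta\in(0,1]$, the updates (4) satisfy

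$$\mathbb E\|g(\bar w,\bar\Theta)\|^2=O\Big(\frac1{\alpha T}+\alpha+\beta\Big),\qquad \mathbb E\|\nabla f(\bar w)\|^2\le\zeta^2+O\Big(\frac1{\alpha\beta T}+\alpha\Big).$$

The constants do not depend on $\alpha,\beta,T$. Both error terms are $O(T^{-1/3})$ when $\alpha=\beta=T^{-1/3}$.

**Theorem 2 (Main result).** Suppose Assumption 1 holds. There is an absolute constant $c$ such that the following hold for every threshold $\tau$ and every $U\in\mathcal C$.

(a) Algorithm 1 satisfies

$$\mathbb E\big[\|g(\bar w,\bar\Theta)\|^2+(\|\nabla f(\bar w)\|-\tau)_+^2\big]\le100\,\mathbb E(\operatorname{bias}_U(\bar w)-\tau)_+^2+cA\Big(\frac{\sqrt\kappa}{(bT)^{2/3}}+\frac\kappa T\Big).\tag{5}$$

If $\tau\ge\zeta$, the first term on the right vanishes for the best $U$.

(b) Suppose there are $N$ training and $M$ meta examples. Take $b=K+\lceil\sqrt{N+M}\rceil$ and $\mu=1/b$, with the same formulas for $\alpha,\eta$. Compute $u_1,h_1$ exactly. In step 4, compute both gradients exactly with probability $\mu$, and otherwise use the displayed updates with $1-\mu$ replaced by $1$. Then (5) holds with last term $cA/T$, at an expected cost of $O(N+M+bT)$ sample gradients.

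To compare with (1), fix $K$ and take $b=1$ and $\tau=\zeta$. The squared training gradient is $O(T^{-2/3})$. Since $\alpha$ has order $T^{-1/3}$, the squared look-ahead gradient at the same pair is $O(\zeta^2T^{-2/3}+T^{-4/3})$.

With $b=K$, the left side of (5) is at most $\epsilon^2$ after $O(\epsilon^{-3}+K\epsilon^{-2})$ evaluations. The number of families therefore does not enter the leading term. Here and below, complexity bounds treat $A$ as a constant, and $\tilde O$ hides logarithmic factors.

**Corollary 1 (Unknown bias).** Under Assumption 1, and without knowing $\zeta$, one can use $\tilde O(\epsilon^{-3}+K\epsilon^{-2})$ sample gradients to find, with probability at least $1-\delta$, a pair satisfying

$$\Theta\in\mathcal C,\qquad\|g(w,\Theta)\|\le\epsilon,\qquad\|\nabla f(w)\|\le\zeta+\epsilon .\tag{6}$$

If $f$ also satisfies $\|\nabla f\|^2\ge2m(f-\inf f)$, then (6) gives $f(w)\le\inf f+(\zeta+\epsilon)^2/(2m)$. This bounds the excess over the *global* optimum of the bilevel problem, because no weighting attains a value below $\inf f$.

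### 3.5 Learning with Few Meta Updates

The appendix of [1] reports that updating the weight net less often preserves accuracy. The next theorem shows how few updates are needed in principle.

**Theorem 3.** Suppose Assumption 1 holds and $\mathcal C$ has affine dimension $P\ge1$. Without knowing $\zeta$, one can attain (6) with probability at least $1-\delta$ using

- $O(P\log(1/\epsilon))$ updates of $\Theta$,
- $\tilde O(P\epsilon^{-2})$ meta samples, each evaluated once, and
- $\tilde O(P(\epsilon^{-3}+K\epsilon^{-2}))$ training gradients.

These counts do not depend on the dimension of the classifier. For comparison, variance-reduced training on meta data alone uses $O(\epsilon^{-3})$ meta samples [15]. The algorithm behind Theorem 3 computes centroids of convex sets. This needs no data, and its arithmetic cost is not counted.

### 3.6 Limits on Further Improvement

Dividing the look-ahead objective by $\alpha$ and letting $\alpha\to0$ gives the constrained stationarity measure

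$$\operatorname{gap}(w,\Theta)=\max_{\Theta'\in\mathcal C}\langle\nabla f(w),g(w,\Theta')-g(w,\Theta)\rangle\le\rho D\|\nabla f(w)\| .$$

Thus (6) implies $\operatorname{gap}\le\rho D(\zeta+\epsilon)$.

**Theorem 4.** For sufficiently small $\epsilon$, the following hold on instances satisfying Assumption 1. The problem constants are absolute in (a)–(c) and depend only on $K$ in (d).

(a) For each $\zeta_0\in[0,1]$ there is an instance with $\zeta=\zeta_0$ on which $\|g(w,\Theta)\|\le\epsilon$ implies $\|\nabla f(w)\|\ge\zeta-2\epsilon$.

(b) For even $K$, attaining (6) with probability $2/3$ requires $\Omega(K\epsilon^{-2})$ training samples, even if $\zeta=0$ and $f$ is known.

(c) Attaining (6) with probability $2/3$ requires $\Omega(\epsilon^{-2})$ meta samples, even if $\zeta=0$ and the training distribution is known.

(d) For fixed even $K\ge6$, a deterministic algorithm with exact values and gradients needs $\Omega(\epsilon^{-(K-4)/8})$ evaluations to guarantee both $\|g\|\le\epsilon$ and $\operatorname{gap}\le\epsilon$.

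The remaining term, $\epsilon^{-3}$, equals the optimal cost of training a single model under mean-square smoothness [19]. That lower bound is proved for a larger class of losses, so we do not claim it under Assumption 1.

## 4 Learning with Biased Data

We now bound $\zeta$ for two population models. In both, training and meta data have the same loss function and the same input distribution given the true class. Let $\pi_y$ be the training frequency of true class $y$, and let $\omega_y\pi_y$ be its meta frequency, with $\omega_y>0$.

### 4.1 Class Imbalance

Suppose labels are correct, $\omega_y\in[\underline v,\bar v]$ with $\underline v>0$, and $\mathcal C$ contains all rules that are constant on each family with values in this range. One family per class gives $\zeta=0$.

For fewer families, split $[\underline v,\bar v]$ into $K$ intervals of equal logarithmic length, and group classes by the interval containing $\omega_y$. Give each family the lower endpoint $c_k$ of its interval. Then $|c_{k(y)}-\omega_y|\le\omega_y\ln(\bar v/\underline v)/K$, so

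$$\zeta\le\rho\sum_y\pi_y|c_{k(y)}-\omega_y|\le\frac{\rho\ln(\bar v/\underline v)}K .$$

For balanced meta data this groups classes by size, which is the feature used in [1].

### 4.2 Class Imbalance with Asymmetric Label Noise

Let $y\in\{\pm1\}$ and $\ell_y=\ln(1+e^{-yz})$, where $z=z(w;x)$ is a bounded score, possibly nonlinear in $w$. Label $y$ is flipped with probability $\nu_y$, independently of $x$, where $\nu_++\nu_-<1$. Use the observed labels as families, and put

$$U_y(l)=\frac{(1-\nu_{-y})\,\omega_y+\nu_y\,\omega_{-y}/(e^l-1)}{1-\nu_+-\nu_-}.$$

This rule is positive, bounded and Lipschitz on the range of the loss. Since $\nabla\ell_{-y}=-\nabla\ell_y/(e^{\ell_y}-1)$, substitution gives

$$(1-\nu_y)\,U_y(\ell_y)\nabla\ell_y+\nu_y\,U_{-y}(\ell_{-y})\nabla\ell_{-y}=\omega_y\nabla\ell_y .$$

This is the loss correction of Natarajan et al. [21], written as a weighting rule. Averaging over the data shows that $U$ has zero bias.

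When $\Lambda$ and $[\underline v,\bar v]$ accommodate $U$, Proposition 1 gives $\zeta\le\rho\Lambda B/J$. For large $J$, Theorem 2 then makes both gradients small without knowledge of the noise rates or the ratios $\omega_y$.

## 5 Conclusion and Discussion

Class-aware weighting can reach a stationary classifier whose meta-gradient is as small as the bias of the best rule, at rate $O(T^{-2/3})$ and without convexity of the losses.

The results have two main limits. First, we train a projected linear output layer. It competes with fully trained weight nets, but we do not analyze gradient descent on their hidden layers. Second, $\zeta$ can be large, for example between small empirical datasets under a very expressive classifier. Inequality (5) is then the sharper statement, because it measures bias only at the iterates. We have not evaluated the algorithms experimentally.

## Appendix A: Technical Details in Section 3

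### A.1 Properties of the Weighting Model

**Lemma 1.** Under Assumption 1:

(a) For $\Theta\in\mathcal C$, $g_\xi(\cdot,\Theta)$ is $\bar L$-Lipschitz and bounded by $G$. Also $\Psi\ge0$ and $\Psi(w_1,\Theta)\le\Delta$.

(b) For every parameter vector $\Theta$, $\mathbb E\|g_\xi(w,\Theta)\|^2\le\rho^2\|\Theta\|^2$.

(c) For fixed $w,y$ and a batch of size $b$, $\mathbb E\|a_S(w,y)\|^2\le\kappa\rho^2\|y\|^2$.

*Proof.* The weight is bounded by $\bar v$ and is $\Lambda\rho$-Lipschitz in $w$, which gives (a). For (b), use $\|g_\xi(w,\Theta)\|\le\rho\|\theta_{k(\xi)}\|$ and average the square.

For (c), $\|a_\xi(w,y)\|^2\le\rho^2\|y\|^2/p_{k(\xi)}$, and $\mathbb E[1/p_{k(\xi)}]=K$. By (3) and (b), $\|\mathbb Ea_\xi\|\le\rho\|y\|$. Hence
$$\mathbb E\|a_S\|^2\le\|\mathbb Ea_\xi\|^2+b^{-1}\mathbb E\|a_\xi\|^2\le(1+K/b)\rho^2\|y\|^2.\qquad∎$$

By (b) and linearity, $g$ is $\rho$-Lipschitz in $\Theta$. The minimum defining $\zeta$ is therefore attained, and we write $U^*$ for a minimizer.

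*Proof of Proposition 1.* Let $c_j(l)=(Jl/B-j+1)_+-(Jl/B-j)_+$ and

$$\phi=2^{-1/2}\big(1,\ J^{-1/2}c_1,\ \dots,\ J^{-1/2}c_J\big).$$

Then $\|\phi\|\le1$. The functions $\langle\theta,\phi\rangle$ are the continuous piecewise linear functions with knots $jB/J$ that are constant beyond $B$. Let $\mathcal C$ be the polytope defined by the range and slope constraints.

On $\mathcal C$ we have $0\le\theta_{k,0}\le\sqrt2\,\bar v$ and $|\theta_{k,j}|\le\Lambda B\sqrt{2/J}$ for $j\ge1$. This gives the diameter bound. The interpolant of any admissible $U$ belongs to $\mathcal C$ and is within $\Lambda B/J$ of $U$ on $[0,B]$. Its weighted gradient is thus within $\rho\Lambda B/J$ of that of $U$. ∎

### A.2 Proof of Theorem 1

Write $g_t=g(w_t,\Theta_t)$, and let $\mathbb E_t$ condition on everything before the draws of iteration $t$. Put $\eta=\alpha\beta\le\alpha$ and $k=k(\xi_t)$.

The projection is nonexpansive, so $\|\Theta_{t+1}-\Theta_t\|\le\eta\rho^2/\sqrt{p_k}$. It follows that $\|g_{\xi_t}(w_t,\Theta_{t+1}-\Theta_t)\|\le\eta\rho^3/p_k$. Therefore

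$$\mathbb E_t\|\Theta_{t+1}-\Theta_t\|^2=O(\eta^2),\qquad \mathbb E_t[w_{t+1}-w_t]=-\alpha g_t+O(\alpha\eta).$$

Both $w_{t+1}$ and $\hat w_t$ lie within $\alpha G$ of $w_t$. Also $|\Psi(w,\Theta)-\Psi(w,\Theta')|\le B\|\Theta-\Theta'\|$. Smoothness now gives

$$\mathbb E_t\Psi(w_{t+1},\Theta_{t+1})\le\Psi(w_t,\Theta_t)-\alpha\|g_t\|^2+O(\alpha^2+\eta).$$

Summing and dividing by $\alpha T$ proves the first bound.

For the second, smoothness of $f$ gives

$$\mathbb E_tf(w_{t+1})\le f(w_t)-\alpha\langle\nabla f(w_t),g_t\rangle+O(\alpha^2).$$

Expand the squared distance to $U^*$, use (3), and replace $\nabla f_{\xi'_t}(\hat w_t)$ by $\nabla f_{\xi'_t}(w_t)$ with error at most $\alpha LG$. Since $\xi_t$ and $\xi'_t$ are independent,

$$\mathbb E_t\|\Theta_{t+1}-U^*\|^2\le\|\Theta_t-U^*\|^2+2\eta\langle\nabla f(w_t),g_t-g(w_t,U^*)\rangle+O(\alpha\eta).$$

Divide these two inequalities by $\alpha$ and $2\eta$, and add. The terms containing $g_t$ cancel. Summing over $t$ gives

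$$\mathbb E\langle\nabla f(\bar w),g(\bar w,U^*)\rangle\le\frac{f(w_1)}{\alpha T}+\frac{D^2}{2\eta T}+O(\alpha).$$

Finally, $2\langle\nabla f(w),g(w,U^*)\rangle\ge\|\nabla f(w)\|^2-\zeta^2$ for all $w$. ∎

### A.3 Proof of Theorem 2

Fix $U\in\mathcal C$, write $g_t^U=g(w_t,U)$, and define

$$r_t^2=\|u_t\|^2+\|s_t\|^2,\qquad e_t^2=\|u_t-g_t\|^2+\|h_t-\nabla f(w_t)\|^2,$$

$$d_t=(\operatorname{bias}_U(w_t)-\tau)_+,\qquad \Phi_t=\frac{\Psi(w_t,U)}\alpha+\frac{\|\Theta_t-U\|^2}{2\eta}\ge0 .$$

We will use $\|s_t-u_t\|^2\le2r_t^2$.

**Lemma 2.** $\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac14r_t^2+8e_t^2+8d_t^2$.

*Proof.* By Lemma 1(a),

$$\frac{\Psi(w_{t+1},U)-\Psi(w_t,U)}\alpha\le-\langle u_t,g_t^U\rangle+\frac{\bar L\alpha}2r_t^2 .$$

By nonexpansiveness, (3) and Lemma 1(c),

$$\frac{\mathbb E_t\|\Theta_{t+1}-U\|^2-\|\Theta_t-U\|^2}{2\eta}\le\langle s_t-u_t,\,g_t-g_t^U\rangle+\eta\kappa\rho^2r_t^2 .$$

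On adding, the terms $\langle u_t,g_t^U\rangle$ cancel. Since $\bar L\alpha/2+\eta\kappa\rho^2\le1/8$,

$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\langle s_t-u_t,g_t\rangle-\langle s_t,g_t^U\rangle+\tfrac18r_t^2 .\tag{7}$$

The first inner product satisfies

$$\langle s_t-u_t,g_t\rangle\le\langle s_t,u_t\rangle-\|u_t\|^2+\sqrt2\,r_t\|u_t-g_t\| .$$

If $s_t\ne0$, then $\langle s_t,h_t\rangle=\|s_t\|^2+\tau\|s_t\|$. Also $\|g_t^U-h_t\|\le\tau+d_t+\|h_t-\nabla f(w_t)\|$. Hence

$$\langle s_t,g_t^U\rangle\ge\|s_t\|^2-r_t\big(d_t+\|h_t-\nabla f(w_t)\|\big),$$

and this also holds when $s_t=0$.

Substitute both estimates into (7). The main terms give $\langle s_t,u_t\rangle-r_t^2\le-r_t^2/2$. By Cauchy–Schwarz, the error terms total at most

$$2r_t\sqrt{e_t^2+d_t^2}\le\tfrac18r_t^2+8(e_t^2+d_t^2).\qquad∎$$

**Lemma 3.** $\mathbb E_te_{t+1}^2\le(1-\mu)e_t^2+4\mu^2G^2/b+\mu r_t^2/100$.

*Proof.* Write $z_t=(w_t,\Theta_t)$. Step 4 gives

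$$\begin{aligned}u_{t+1}-g_{t+1}={}&(1-\mu)(u_t-g_t)+\mu\big(g_{S'}(z_{t+1})-g_{t+1}\big)\\&+(1-\mu)\big(g_{S'}(z_{t+1})-g_{S'}(z_t)-g_{t+1}+g_t\big).\end{aligned}$$

Given the past and $S$, the last two terms have mean zero. With $\xi$ a fresh example, it follows that

$$\mathbb E_t\|u_{t+1}-g_{t+1}\|^2\le(1-\mu)\|u_t-g_t\|^2+\frac{2\mu^2G^2}b+\frac2b\,\mathbb E_t\|g_\xi(z_{t+1})-g_\xi(z_t)\|^2 .$$

By Lemma 1, the last expectation is at most

$$2\bar L^2\alpha^2r_t^2+2\rho^2\,\mathbb E_t\|\Theta_{t+1}-\Theta_t\|^2\le(2\bar L^2\alpha^2+4\eta^2\kappa\rho^4)\,r_t^2 .$$

The same recursion holds for $h_t$, where the corresponding expectation is at most $\bar L^2\alpha^2r_t^2$. In the sum of the two recursions, the coefficient of $r_t^2$ is

$$\frac{6\bar L^2\alpha^2+8\eta^2\kappa\rho^4}b\le\frac{14\mu}{1600}\le\frac\mu{100}.\qquad∎$$

*Proof of Theorem 2.* Let $\mathsf r,\mathsf e,\mathsf d$ be the averages over $t\le T$ of $\mathbb Er_t^2,\mathbb Ee_t^2,\mathbb Ed_t^2$. Put $\sigma=6\mu G^2/b$. We have $\mathbb Ee_1^2\le2G^2/(bT)$ and $\mu\ge1/T$. Summing Lemmas 3 and 2 therefore gives

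$$\mathsf e\le\frac{\mathbb Ee_1^2}{\mu T}+\frac{4\mu G^2}b+\frac{\mathsf r}{100}\le\sigma+\frac{\mathsf r}{100},\qquad \mathsf r\le\frac{4\Phi_1}T+32\,\mathsf e+32\,\mathsf d .$$

Hence $\mathsf r\le6\Phi_1/T+48(\sigma+\mathsf d)$.

Since $\|s_t\|=(\|h_t\|-\tau)_+$, the triangle inequality bounds the left side of (5) by

$$2\mathsf r+2\mathsf e\le\frac{13\Phi_1}T+100\sigma+100\,\mathsf d .\tag{8}$$

The choice of $\mu$ ensures

$$\frac\mu b\le(bT)^{-2/3},\qquad \frac1{T\sqrt{\mu b}}\le\max\Big\{\frac1T,(bT)^{-2/3}\Big\}.$$

Insert these and $\Phi_1\le\Delta/\alpha+D^2/(2\eta)$ into (8). This proves (a).

For (b), Lemma 2 is unchanged. With probability $\mu$ the new estimation error is zero. Otherwise it is the old error plus a centered batch difference of the kind bounded in Lemma 3. So Lemma 3 holds without the term $4\mu^2G^2/b$. Since $e_1=0$, (8) holds with $\sigma=0$. Here $\mu b=1$ and $\kappa\le2$, so $\Phi_1=O(A)$. An iteration costs $O(b+(N+M)/b)=O(b)$ gradients in expectation. ∎

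### A.4 Proofs of Corollary 1 and Theorem 3

We use the geometric median-of-means estimator [22]. If a random vector in a Hilbert space has second moment at most $v$, its mean can be estimated within $\epsilon$, with probability $1-\delta'$, from $O(\lceil v/\epsilon^2\rceil\log(2/\delta'))$ samples.

In both proofs we divide $\delta$ among all subroutine calls and work on the event that they all succeed. Rescaling $\epsilon$ by a constant at the end gives (6).

*Proof of Corollary 1.* To test a threshold $\tau$, run Algorithm 1 with $b=K$ and with $T$ large enough that the last term of (5) is at most $\epsilon^2/2$. Repeat logarithmically many times. Estimate $g$ and $\nabla f$ within $\epsilon$ at each output. Accept if the estimated norms at some output are at most $2\epsilon$ and $\tau+2\epsilon$.

An accepted pair has $\|g\|\le3\epsilon$ and $\|\nabla f\|\le\tau+3\epsilon$. If $\tau\ge\zeta$, Markov's inequality shows that each run has $\|g\|\le\epsilon$ and $\|\nabla f\|\le\tau+\epsilon$ with probability at least $1/2$. The test then accepts with high probability.

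Test $\tau=2G$, and then bisect $[0,2G]$. Move the upper endpoint on acceptance and the lower endpoint on rejection. The lower endpoint never exceeds $\zeta$, and we always hold a pair accepted at the upper endpoint. When the interval has length at most $\epsilon$, this pair has $\|\nabla f\|\le\zeta+4\epsilon$. ∎

*Proof of Theorem 3.* Put $\lambda=\min\{1/2,\epsilon/(\rho D)\}$, $R=\lfloor3P\ln(1/\lambda)\rfloor+1$ and $\mathcal C_1=\mathcal C$. For $j=1,\dots,R$:

1. Let $\Theta_j$ be the centroid of $\mathcal C_j$.
2. Find $w_j$ with $\|g(w_j,\Theta_j)\|\le\epsilon$. To do so, use the preceding test at accuracy $\epsilon/3$, from the original starting point, with class $\{\Theta_j\}$ and $\tau=\infty$. Then $s_t=0$, so no meta data are needed.
3. Estimate $\nabla f(w_j)$ within $\epsilon$ by $h_j$. Put $y_j=h_j/\|h_j\|$, or $y_j=0$ if $h_j=0$.
4. Estimate $\mathbb Ea_\xi(w_j,y_j)$ within $\epsilon/D$ by $a_j$.
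5. Set $\mathcal C_{j+1}=\{\Theta\in\mathcal C_j:\langle a_j,\Theta-\Theta_j\rangle\ge0\}$.

Return the pair with the smallest $\|h_j\|$. Step 3 uses $\tilde O(\epsilon^{-2})$ meta samples, and step 4 uses $\tilde O(K\epsilon^{-2})$ training samples. This gives the stated costs.

Suppose $\|h_j\|>\zeta+4\epsilon$ for every $j$. Each $\Theta$ in $\mathcal C^*=U^*+\lambda(\mathcal C-U^*)\subseteq\mathcal C$ has bias at most $\zeta+\epsilon$ everywhere. For such $\Theta$,

$$\langle a_j,\Theta-\Theta_j\rangle\ge\langle y_j,g(w_j,\Theta)-g(w_j,\Theta_j)\rangle-\epsilon\ge\|h_j\|-\zeta-4\epsilon>0 .$$

So every cut is proper in the affine hull of $\mathcal C$ and retains $\mathcal C^*$. By Grünbaum's theorem [18], a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Thus $\lambda^P\le(1-1/e)^R\le e^{-R/3}$, which contradicts the choice of $R$. The returned pair therefore has $\|\nabla f\|\le\zeta+5\epsilon$. ∎

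## Appendix B: Proof of Theorem 4

All instances have $\phi\equiv1$ and $p_k=1/K$. In (a)–(c), $w\in\mathbb R$ and $\mathcal C=[1,2]^K$.

**Part (a).** Take $K=1$, $\ell=1-\cos w$ and $f=1-\cos w+\zeta_0(1+\sin w)$. Weight $\theta$ has maximal bias $\sqrt{(\theta-1)^2+\zeta_0^2}$, so $\zeta=\zeta_0$. If $|g|\le\epsilon$, then $|\sin w|\le\epsilon$, and so $|f'(w)|\ge\zeta_0(1-\epsilon)-\epsilon$.

**Part (b).** Let $f=\frac32(1-\cos w)$. A training example is a pair $(k,z)$ with $z\in\{\pm1\}$ and $\mathbb E[z\mid k]=m_k$. Its loss is $2-\cos w+z\sin w$, so

$$g(w,\Theta)=\frac1K\sum_k\theta_k(\sin w+m_k\cos w).$$

Put $\gamma=60\epsilon\le1/4$ and split the families into pairs. In each pair, a uniformly chosen member has $m_k=2\gamma$ and the other has $m_k=-\gamma$. Call their weights $\theta_+$ and $\theta_-$. Taking $\theta_+=1$ and $\theta_-=2$ gives $g=f'$, so $\zeta=0$.

If (6) holds, then $|\sin w|\le2\epsilon/3$ and $|\cos w|\ge7/9$. Hence $K^{-1}\sum_k\theta_km_k\le3\epsilon$.

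In each pair, guess that the member with the smaller weight has positive mean, breaking ties by index. The pair contributes $\gamma(2\theta_+-\theta_-)\ge0$ to the sum, and at least $\gamma$ if the guess is wrong. So (6) implies that at most a tenth of the $K/2$ guesses are wrong. Success probability $2/3$ then gives an expected error fraction of at most $2/5$.

Now consider $n$ samples from two instances that differ in one pair. Bounding KL divergence by $\chi^2$ divergence, their KL divergence is at most

$$\frac{2n}K\cdot\frac{9\gamma^2}{1-4\gamma^2}\le\frac{24n\gamma^2}K .$$

By Pinsker's inequality, each guess is wrong with probability at least $\frac12\big(1-\sqrt{12n\gamma^2/K}\big)$. Therefore $n\ge K/(300\gamma^2)$.

**Part (c).** Use the same training losses with $K=2$, where $z=1$ in the first family and $z=-1$ in the second. Let the meta loss be $\frac52-\frac32\cos w+z'\sin w$, with $z'\in\{\pm1\}$ of mean $m=\pm2\epsilon$. The weights $(\frac32+m,\frac32-m)$ give $\zeta=0$.

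No $w$ satisfies $|\frac32\sin w+m\cos w|\le\epsilon$ for both signs, since that would force $|\sin w|\le2\epsilon/3$ and $|\cos w|\le1/2$. A successful algorithm thus determines the sign of $m$. The two meta distributions have KL divergence $O(\epsilon^2)$, so Pinsker's inequality gives the claim.

**Part (d).** Write $K=2n$. We use the theorem of Hirsch, Papadimitriou and Vavasis [20] in the following form. For fixed $n\ge3$ there is a constant $\lambda$ with this property. Among maps $F:[0,1]^n\to[0,1]^n$ for which $F-\mathrm{id}$ is $\lambda$-Lipschitz in the maximum norm, deterministically finding $\vartheta$ with $\|F(\vartheta)-\vartheta\|_\infty\le\gamma$ requires $\Omega(\gamma^{-(n-2)})$ evaluations in the worst case.

*Training losses.* Let $w=(x,y)\in\mathbb R^n\times\mathbb R^n$. Let $q(0)=0$, and let $q'$ clip its argument to $[-2n,2n]$. Each family has a single example, with loss

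$$\ell_j^\pm=n+\frac1{2n}\sum_{i=1}^n\big(q(x_i)+q(y_i-x_i)\big)\mp x_j .$$

These losses are nonnegative because $q(t)\ge2n|t|-2n^2$. Let $\mathcal C$ assign weight $2\pm\vartheta_j$ to $\ell_j^\pm$, for $\vartheta\in[0,1]^n$. With $q'$ applied coordinatewise,

$$n\,g=\big(q'(x)-q'(y-x)-\vartheta,\ \ q'(y-x)\big).$$

For small $\epsilon$, the condition $\|g\|\le\epsilon$ therefore implies $\|y-x\|_\infty\le n\epsilon$ and $\|y-\vartheta\|_\infty\le3n\epsilon$.

*Meta loss.* Put $\gamma=\epsilon^{1/4}$. Let $\chi\ge0$ be smooth and supported in $(-1,1)^n$, with integer translates summing to one. Write $[v]$ for the projection of $v$ onto the unit cube. Define

$$H(y)=\sum_{v\in\gamma\mathbb Z^n}\chi\Big(\frac{y-v}\gamma\Big)\big(F([v])-[v]\big),\qquad f=n+\gamma^2\sum_j\sin(y_j-x_j)H_j(y).$$

We have $\|H\|_\infty\le1$, and the $i$-th derivatives of $H$ are $O(\gamma^{-i})$. So $f$ satisfies Assumption 1 with constants depending only on $n$. Evaluating $f$ and $\nabla f$ takes at most $2^n$ values of $F$.

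*Reduction.* Suppose $\|g\|\le\epsilon$ and $\operatorname{gap}\le\epsilon$. For small $\epsilon$,

$$\|H(y)-(F(\vartheta)-\vartheta)\|_\infty\le\lambda(\gamma+3n\epsilon)\le2\lambda\gamma,\qquad\cos(y_j-x_j)\ge\tfrac12 .$$

Fix $j$, let $R=|F_j(\vartheta)-\vartheta_j|$, and suppose $R\ge4\lambda\gamma$. In the definition of the gap, choose $\Theta'$ by changing only $\vartheta_j$, to $F_j(\vartheta)$. This gives

$$\gamma^4\ge\operatorname{gap}\ge\frac{\gamma^2}n\cos(y_j-x_j)\,H_j(y)\,\big(F_j(\vartheta)-\vartheta_j\big)\ge\frac{\gamma^2R^2}{4n}.$$

Thus $\|F(\vartheta)-\vartheta\|_\infty\le\max\{4\lambda,2\sqrt n\}\,\gamma$. By [20], the algorithm needs $\Omega(\gamma^{-(n-2)})=\Omega(\epsilon^{-(K-4)/8})$ evaluations. ∎
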